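\documentclass[11pt,reqno]{article}
\usepackage[margin=0.96in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[Th]{Remark}
\numberwithin{equation}{section}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}

\title{\textsc{Explicit Dual Control of a Linear Diffusion with Unknown Gain over Long Horizons}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
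\maketitle

\begin{abstract}
We consider the Bayesian control of a linear diffusion whose scalar input is multiplied by an unobserved gain. The prior is any distribution with compact support away from zero, so the sign of the gain may be unknown. We find the optimal law in closed form for the scalar linear--quadratic regulator. We do the same in any dimension when the cost of control is proportional to the square of the gain, which includes the case of an unknown control direction. The law replaces the coefficient of the known-gain feedback by a ratio of two posterior moments. A wide-sense control is optimal in the vanishing-discount sense if and only if it obeys this law, and such a control exists. At discount rate $\lambda$ it misses the minimal cost by $O(\lambda^{1/2-\eps})$, and the minimal cost is computed to the same accuracy. We consider also drift control with discretionary stopping for an arithmetic or geometric Brownian motion with unknown gain, under a strongly convex cost of control which is quadratic or superquadratic. There we give a control and a stopping rule whose excess cost vanishes as the starting point moves away from the target.
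\end{abstract}

\section{Introduction}

This paper finds the optimal law, over long horizons, in a problem of stochastic control where the effect of the input on the state is not known. The input then has two tasks: it steers the state, and it determines how fast the missing parameter is learned. Such problems go back to Feldbaum \cite{Feld}, who called them problems of \textit{dual control}.

Our starting point is the work of Bene\v{s}, Gaitsgori \& Karatzas \cite{BGK} on drift control with discretionary stopping. They show that, for a class of diffusions, a constant control is optimal, and they propose as their most ambitious open direction the addition of further uncertainty, for instance through filtering. An unknown gain in a problem with stopping was considered earlier by Karatzas \& Ocone \cite{KO02}, who obtained bounds on the stopping region. An unknown drift without control is treated by Gaitsgori \& Karatzas \cite{GK}.

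Even without stopping, dual control problems have seldom been solved. The integrator with unknown gain was studied numerically by \AA str\"om \& Helmersson \cite{AH}, and Sternby \cite{Stern} solved an example with finitely many states. Bene\v{s}, Karatzas \& Rishel \cite{BKR} and Karatzas \& Ocone \cite{KO92} solved a problem with bounded controls. Their optimal law is bang-bang, so information arrives at a fixed rate. Cohen, Knochenhauer \& Merkel \cite[Remark 3.7]{CKM}, who develop the general theory, report no explicit solutions of the Bellman equation beyond this family. For recent work on related Bayesian and minimax problems see Wang, Ju \& Hjalmarsson \cite{WJH} and Jia \cite{Jia}; Rantzer \cite{Ran} gives explicit solutions when the disturbances are adversarial.

A large literature estimates the \textit{regret}, that is, the excess cost relative to a controller who knows the parameter. Lai \cite{Lai} found its leading logarithmic term for minimum-variance regulation. For the linear--quadratic regulator with unknown input matrix, see the bounds of Cassel, Cohen \& Koren \cite{CCK} and Carruth \cite{Car}. Results of this kind do not separate two laws whose costs differ by a constant, and so do not identify the optimal one.

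We borrow one idea from the theory of experimentation. Bolton \& Harris \cite{BH} and Keller \& Rady \cite{KR99}, \cite{KR20} observed that, in undiscounted continuous-time problems whose only state is the belief, one should minimize the current regret per unit of information. A related ratio underlies the information-directed sampling of Russo \& Van Roy \cite{RVR}. We also measure time by accumulated information, as Ekstr\"om \& Karatzas \cite{EK} do. Two obstacles separate these works from dual control. First, there is a physical state, which the input moves and on which the regret depends. Secondly, for a continuous prior the total regret is typically infinite, so the horizon cannot be removed. We show that the state drops out of the minimal ratio, and we control the effect of the horizon uniformly over all controls.

\noindent\underline{\textbf{Preview:}}
Consider, in the simplest case,
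\[
dX(t)=\big(FX(t)+\theta u(t)\big)\,dt+dW(t),\qquad \text{with running cost }\ X^2(t)+u^2(t).
\]
Here $F\in\R$ is known, and the law of $\theta$ has compact support away from zero. A controller who knows $\theta$ uses $u=\kappa(\theta)X$, where $\kappa(\theta)=-\big(F+\sqrt{F^2+\theta^2}\big)/\theta$. We show that a controller who has only the observations $\mathcal G(t)$ should use
\begin{equation}\label{preview}
u^*(t)=\frac{\ex[\kappa^2(\theta)\mid\mathcal G(t)]}{\ex[\kappa(\theta)\mid\mathcal G(t)]}\,X(t).
\end{equation}
The denominator may vanish, so this law is realized in the wide sense of \cite{BKR}; controls that depend only on the path of $X(\cdot)$ approximate its cost arbitrarily well. As the discount rate tends to zero, the cost of any other control exceeds that of $u^*(\cdot)$ by an explicit quantity, which is zero only if \eqref{preview} holds. We also compute the minimal cost with an error that tends to zero. The same results hold in any dimension if the cost of control is proportional to $\theta^2u^2$. In particular, if $\theta=\pm1$, the minimal total regret is exactly twice the entropy of the prior.

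We then return to the problem of \cite{BGK}, for arithmetic and geometric Brownian motion, and add an unknown gain. The linear value function found there again makes the regret independent of the state, now also for superquadratic costs. This gives an explicit control and stopping rule which are optimal up to an additive error that vanishes for distant targets. We do not claim exact optimality for a fixed finite horizon, a fixed discount rate, or a fixed distance to the target.

Section \ref{sec_model} sets up the model, and Section \ref{sec_main} contains the main theorem. Section \ref{sec_stop} treats discretionary stopping, and Section \ref{sec_open} lists open questions. The optimal control for the regulator is constructed in the Appendix.

\section{Model}\label{sec_model}

We consider a process $X(\cdot)$ with values in $\R^d$ and a real-valued control $u(\cdot)$, related by
\begin{equation}\label{sde}
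X(t)=x+\int_0^t\big(FX(s)+\theta\,g\,u(s)\big)\,ds+W(t),\qquad 0\le t<\infty .
\end{equation}
Here $W(\cdot)$ is a standard Brownian motion, the matrix $F$ and the vector $g$ are known, and the gain $\theta$ is a random variable with law $\nu$. The running cost is $X^\top QX+w(\theta)u^2$. We assume:
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item the support $K$ of $\nu$ is compact and does not contain the origin;\label{A1}
\item $|g|=1$, the pair $(F,g)$ is stabilizable, $Q$ is symmetric and positive definite, and $w:K\to(0,\infty)$ is Lipschitz;\label{A2}
\item either $d=1$ and $g=1$, or $\vt^2/w(\vt)$ is constant on $K$.\label{A3}
\end{enumerate}

\begin{remark}
Any nondegenerate constant noise covariance can be reduced to \eqref{sde} by a linear change of variables. The second alternative in \ref{A3} covers two cases of interest. One is the unknown control direction of Nussbaum \cite{Nuss}: $K=\{-1,1\}$ and $w\equiv1$. The other is $w(\vt)=\vt^2$ with an arbitrary prior, where one pays for the force actually delivered.
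\end{remark}

The process $N(t)\coloneqq g^\top\big(X(t)-x-\int_0^tFX(s)\,ds\big)=\theta\int_0^tu(s)\,ds+g^\top W(t)$ is observable. We set
\begin{equation}\label{AZ}
A(t)\coloneqq\int_0^tu^2(s)\,ds,\qquad Z(t)\coloneqq\int_0^tu(s)\,dN(s),
\end{equation}
and call $A(\cdot)$ the \textit{information}. For $a\ge0$, $z\in\R$ and a bounded Borel function $f$ on $K$, put
\[
\av{f}(a,z)\coloneqq\frac{\int f(\vt)\,e^{\vt z-\vt^2a/2}\,\nu(d\vt)}{\int e^{\vt z-\vt^2a/2}\,\nu(d\vt)} .
\]
This function is Lipschitz in $(a,z)$, because its derivatives are covariances of bounded functions.

An \textit{admissible control} consists of a probability space with two filtrations $\mathbb G\subset\mathbb F$ satisfying the usual conditions, an $\mathcal F(0)$--measurable $\theta$ with law $\nu$, an $\mathbb F$--Brownian motion $W(\cdot)$, and $\mathbb G$--progressively measurable processes $X(\cdot),u(\cdot)$. We require that $A(t)<\infty$ for all $t$, that \eqref{sde} hold, and that
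\begin{equation}\label{bayes}
\ex[f(\theta)\mid\mathcal G(t)]=\av f\big(A(t),Z(t)\big)\qquad\text{for all }f\text{ and }t .
\end{equation}
By optional sampling, \eqref{bayes} extends to finite $\mathbb G$--stopping times. The control is \textit{strict-sense} if $\mathbb G$ is generated by $X(\cdot)$. In that case \eqref{bayes} is automatic, by Girsanov's theorem and the Bayes rule \cite[Ch.~7]{LS}. In general, \eqref{bayes} lets the controller use extra randomness that carries no information about $\theta$, as do the wide-sense controls of \cite{BKR}.

For $\vt\in K$, let $P_\vt$ be the positive definite solution of the Riccati equation
\[
F^\top P+PF+Q=\frac{\vt^2}{w(\vt)}\,Pgg^\top P .
\]
The optimal stationary feedback for the known gain $\vt$ is $-\big(\vt/w(\vt)\big)g^\top P_\vt\,x$. By \ref{A3} it has the form $\kappa(\vt)\varphi x$, where $\varphi\neq0$ is a fixed row vector. Indeed, we may take
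\[
\varphi=1,\quad\kappa(\vt)=-\frac{F+\sqrt{F^2+Q\vt^2/w(\vt)}}{\vt}\qquad\text{or}\qquad\varphi=g^\top P,\quad\kappa(\vt)=-\frac{\vt}{w(\vt)}
\]
in the two cases; in the second, $P_\vt\equiv P$. The function $\kappa$ is Lipschitz on $K$ and satisfies $\vt\kappa(\vt)<0$. The matrices $F_\vt\coloneqq F+\vt\kappa(\vt)g\varphi$ are stable, uniformly on $K$. We denote the stationary covariance of the closed loop, and the rate at which it produces information, by
\[
\Gamma_\vt\coloneqq\int_0^\infty e^{tF_\vt}e^{tF_\vt^\top}dt,\qquad\ell(\vt)\coloneqq\kappa^2(\vt)\,\varphi\,\Gamma_\vt\,\varphi^\top>0 .
\]

We study the discounted cost and the finite-horizon cost
\begin{align*}
I_\lambda(u)&\coloneqq\ex\int_0^\infty e^{-\lambda t}\big(X^\top QX+w(\theta)u^2\big)(t)\,dt,\\
J_T(u)&\coloneqq\ex\left[\int_0^T\big(X^\top QX+w(\theta)u^2\big)(t)\,dt+X^\top(T)P_\theta X(T)\right].
\end{align*}
The terminal term makes the stationary feedback optimal for every $T$ when $\theta$ is known. The \textit{regret} up to a $\mathbb G$--stopping time $\tau$ is
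\[
R_\tau(u)\coloneqq\ex\int_0^\tau w(\theta)\big(u(t)-\kappa(\theta)\varphi X(t)\big)^2dt .
\]
The costs will be compared with the constants
\[
j_T\coloneqq\ex\big[x^\top P_\theta x+T\tr P_\theta\big],\qquad i_\lambda\coloneqq\ex\big[x^\top P_\theta x+\lambda^{-1}\tr P_\theta-\tr(P_\theta\Gamma_\theta)\big].
\]
Below, $C$ denotes a constant which may change from line to line. It may depend on the data of the model and on $\eps$, but not on the control, on $T$, or on $\lambda$. We write $\|\cdot\|_2$ for the norm of $L^2(\pr)$.

\section{Main results}\label{sec_main}

We first show that the posterior, viewed as a function of the information collected, has the same law under every control. We then split the regret into a function of the information and a nonnegative remainder. Setting the remainder to zero gives the candidate law. The verification consists in showing that no control can gain by changing the amount of information it collects.

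\subsection{The information clock}

The continuous local martingale $Z(\cdot)-\theta A(\cdot)$ has quadratic variation $A(\cdot)$. By the Dambis--Dubins--Schwarz theorem \cite[\S3.4]{KS} there is, on an extension of the probability space, a Brownian motion $B(\cdot)$ independent of $\mathcal F(0)$ such that
\begin{equation}\label{clock}
Z(t)=\xi(A(t)),\qquad\text{where}\quad\xi(a)\coloneqq\theta a+B(a).
\end{equation}
The law of $(\theta,\xi(\cdot))$ does not depend on the control, and $\av f(a,\xi(a))$ is the conditional expectation of $f(\theta)$ given $\mathcal F^\xi(a)$. For a function $h(a,z)$ we abbreviate $h(a,\xi(a))$ to $h[a]$. Let $v\coloneqq\av{\vt^2}-\av{\vt}^2$ be the posterior variance. The next lemma uses only \ref{A1}.

\begin{Lem}\label{lem}
Fix $\eps\in(0,1/2)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $\|v[a]\|_2\le C/(1+a)$, and $G\coloneqq\sup_{a\ge0}(1+a)^{1-\eps}v[a]$ belongs to $L^2(\pr)$.
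\item Let $r(a,z)$ be Borel with $0\le r\le Cv$, let $\ell:K\to(0,\infty)$ be continuous, and set
\begin{equation}\label{rho}
\varrho(L)\coloneqq\ex\int_0^{\ell(\theta)L}r[a]\,da,\qquad L\ge0 .
\end{equation}
Then $\varrho(L)\le C\log(2+L)$, and $\varrho(\infty)<\infty$ if $K$ is finite. For every random variable $\alpha\ge0$,
\begin{align}
\ex\int_0^\alpha r[a]\,da&\le C(1+\ex[\alpha])^{1/4},\label{crude}\\
\left|\,\ex\int_0^\alpha r[a]\,da-\varrho(L)\right|&\le C(1+L)^{\eps-1/2}\,\big\|\sqrt\alpha-\sqrt{\ell(\theta)L}\,\big\|_2 .\label{fine}
\end{align}
\item If $\vt f(\vt)<0$ on $K$, then $\pr(\av f[a]=0)=0$ for every $a>0$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) The function $v$ is bounded. For $j\ge0$ and $a\in[2^j,2^{j+1}]$, the conditional mean is a better estimate of $\theta$ than $2^{-j}\xi(2^j)$. Hence $v[a]\le\ex[4^{-j}B^2(2^j)\mid\mathcal F^\xi(a)]$. By Doob's inequality, the supremum of $v[a]$ over this interval has $L^2$--norm at most $2\sqrt3\cdot2^{-j}$. This gives the first claim, and the second follows by summing $C2^{-j\eps}$ over $j$.

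(b) The logarithmic bound follows from (a). If $K$ is finite, then estimating $\theta$ by the point of $K$ nearest to $\xi(a)/a$ shows that $\ex\, v[a]$ decays exponentially. Next, for any $\alpha,\alpha'\ge0$,
\[
\left|\int_{\alpha'}^{\alpha}r[a]\,da\right|\le CG\,\big|(1+\alpha)^\eps-(1+\alpha')^\eps\big|\le CG\,(1+\alpha')^{\eps-1/2}\,\big|\sqrt\alpha-\sqrt{\alpha'}\big| .
\]
The second step uses $|s^{2\eps}-1|\le|s-1|$ with $s^2=(1+\alpha)/(1+\alpha')$. The first inequality with $\alpha'=0$ and $\eps=1/4$ gives \eqref{crude}, and the second with $\alpha'=\ell(\theta)L$ gives \eqref{fine}, both by Cauchy--Schwarz.

(c) At a zero of $z\mapsto\av f(a,z)$ the derivative equals $\av{\vt f}<0$. So there is at most one zero, and $\xi(a)$ has a density.
\end{proof}

\subsection{Candidate optimal law}

We introduce the functions
\[
m\coloneqq\av{w\kappa},\qquad n\coloneqq\av{w\kappa^2},\qquad r\coloneqq\av w-\frac{m^2}{n}=\min_{s\in\R}\big\langle w\,(1-s\kappa)^2\big\rangle ,
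\]
and write $m(t),n(t)$ for the values of $m,n$ at $(A(t),Z(t))$. Note that $n$ is bounded and bounded away from zero. Let $\vt_0$ be a point of $K$ nearest to $\av\vt$. Then $|\vt-\vt_0|\le2|\vt-\av\vt|$ on $K$, so the choice $s=1/\kappa(\vt_0)$ gives $0\le r\le Cv$. Thus Lemma \ref{lem} applies, and we define $\varrho(\cdot)$ by \eqref{rho}.

The posterior mean of the regret rate is a quadratic form in the control and the state. Completing the square \textit{in the state}, we obtain
\begin{equation}\label{square}
\big\langle w\,(u-\kappa\,\varphi x)^2\big\rangle=r\,u^2+\frac{(m\,u-n\,\varphi x)^2}{n}.
\end{equation}
The coefficient $r$ does not depend on $x$, and $u^2dt=dA(t)$. By \eqref{bayes} and \eqref{clock}, every admissible control and every $\mathbb G$--stopping time $\tau$ therefore satisfy
\begin{equation}\label{split}
R_\tau(u)=\ex\int_0^{A(\tau)}r[a]\,da+D_\tau(u),\qquad D_\tau(u)\coloneqq\ex\int_0^\tau\frac{\big(m(t)u(t)-n(t)\varphi X(t)\big)^2}{n(t)}\,dt .
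\end{equation}
The first term depends on the control only through the upper limit $A(\tau)$. The second term vanishes for $\tau=\infty$ exactly when
\begin{equation}\label{law}
\ex\big[w(\theta)\kappa(\theta)\mid\mathcal G(t)\big]\;u(t)=\ex\big[w(\theta)\kappa^2(\theta)\mid\mathcal G(t)\big]\;\varphi X(t)\qquad dt\otimes d\pr\text{--a.e.}
\end{equation}
This is our candidate. It is singular on $\{m=0\}$, so its existence requires proof, which we give in the Appendix.

\begin{Prop}\label{prop}
Assume \ref{A1}--\ref{A3}. For all small $\delta>0$ there is a strict-sense control $u^\delta(\cdot)$ with $D_\infty(u^\delta)\le C\delta^2$. There is also an admissible control $u^*(\cdot)$ which satisfies \eqref{law}. It can be taken strict-sense if $K$ lies on one side of the origin.
\end{Prop}

\subsection{Main Theorem}

For a function $f_T$ of the horizon we write $\bar f_\lambda\coloneqq\lambda\int_0^\infty e^{-\lambda T}f_T\,dT$. This defines $\bar\varrho_\lambda$, $\bar R_\lambda(u)$ and $\bar D_\lambda(u)$.

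\begin{Th}\label{main}
Assume \ref{A1}--\ref{A3}, and fix $x\in\R^d$ and $\eps\in(0,1/2)$. For every admissible control $u(\cdot)$, every $T>0$ and every $\lambda\in(0,1/2]$,
\begin{align}
\big|J_T(u)-j_T-\varrho(T)-D_T(u)\big|&\le C(1+T)^{\eps-1/2}\Big(1+\sqrt{D_T(u)}\Big),\label{mainT}\\
\big|I_\lambda(u)-i_\lambda-\bar\varrho_\lambda-\bar D_\lambda(u)\big|&\le C\lambda^{1/2-\eps}\big(1+\bar D_\lambda(u)\big).\label{mainL}
\end{align}
In each line, the cost is infinite if and only if the corresponding term $D$ is infinite. Moreover:

\underline{1. Value.} As $T\to\infty$ and $\lambda\downarrow0$,
\[
\inf_uJ_T(u)=j_T+\varrho(T)+O(T^{\eps-1/2}),\qquad\inf_uI_\lambda(u)=i_\lambda+\bar\varrho_\lambda+O(\lambda^{1/2-\eps}).
\]
This holds whether the infima are taken over admissible or over strict-sense controls. The control $u^*(\cdot)$ of Proposition \ref{prop}, which depends neither on $T$ nor on $\lambda$, attains both infima up to these errors.

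\underline{2. Optimality.} For every admissible control,
\[
\lim_{\lambda\downarrow0}\big[I_\lambda(u)-I_\lambda(u^*)\big]=\lim_{T\to\infty}\big[J_T(u)-J_T(u^*)\big]=D_\infty(u)\in[0,\infty].
\]
This limit is zero if and only if $u(\cdot)$ obeys the law \eqref{law}.

\underline{3. Total regret.} If $\varrho(\infty)<\infty$, in particular if $K$ is finite, then $R_\infty(u)=\varrho(\infty)+D_\infty(u)$. The minimal total regret is thus $\int_0^\infty\ex\,r[a]\,da$, and it is attained exactly by the controls obeying \eqref{law}.
\end{Th}

\begin{proof}
We establish \eqref{mainT} and \eqref{mainL}, and then deduce the three assertions.

\noindent\textbf{I. Verification for the Finite Horizon}

Set $e\coloneqq u-\kappa(\theta)\varphi X$, and let $X^\theta(\cdot)$ solve $dX^\theta=F_\theta X^\theta dt+dW$ with $X^\theta(0)=x$. Then
\[
X(t)-X^\theta(t)=\theta\int_0^te^{(t-s)F_\theta}g\,e(s)\,ds .
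\]
Write $|\cdot|_\tau$ for the norm of $L^2[0,\tau]$. Young's convolution inequality gives, pathwise,
\begin{equation}\label{young}
|X-X^\theta|_\tau+|u-\kappa(\theta)\varphi X^\theta|_\tau\le C\,|e|_\tau .
\end{equation}
Since $A(\tau)=|u|_\tau^2$, it follows that for stopping times $\tau\le T$,
\begin{equation}\label{energy}
\ex\big[A(\tau)+|X|_\tau^2\big]\le C\big(1+T+R_\tau(u)\big).
\end{equation}

The Riccati equation gives
\[
x^\top Qx+w(\vt)u^2+2x^\top P_\vt(Fx+\vt gu)=w(\vt)\big(u-\kappa(\vt)\varphi x\big)^2 .
\]
If either $J_T(u)$ or $R_T(u)$ is finite, then $\ex|X|_T^2<\infty$. It\^o's rule for $X^\top P_\theta X$ then yields
\begin{equation}\label{costreg}
J_T(u)=j_T+R_T(u).
\end{equation}
This identity therefore holds in all cases.

Clearly $R_T\ge D_T$. Suppose that $D_T<\infty$, and let $\tau_j\coloneqq T\wedge\inf\{t:A(t)\ge j\}$. As $r$ is bounded, \eqref{split} shows that $R_{\tau_j}<\infty$. By \eqref{split}, \eqref{crude} and \eqref{energy},
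\[
R_{\tau_j}\le D_T+C\big(1+T+R_{\tau_j}\big)^{1/4}.
\]
Letting $j\to\infty$, we find that $R_T$ is finite and
\begin{equation}\label{apriori}
R_T(u)+\ex[A(T)]\le C\big(1+T+D_T(u)\big).
\end{equation}

We now locate $A(T)$. Let $M_\vt$ solve $F_\vt^\top M+MF_\vt=-\varphi^\top\varphi$, so that $\tr M_\vt=\varphi\Gamma_\vt\varphi^\top$. By It\^o's rule,
\[
|\varphi X^\theta|_T^2-T\tr M_\theta=x^\top M_\theta x-X^\theta(T)^\top M_\theta X^\theta(T)+2\int_0^TX^\theta(t)^\top M_\theta\,dW(t).
\]
The right-hand side has $L^2$--norm at most $C\sqrt{1+T}$. Consequently, the difference between $|\kappa(\theta)\varphi X^\theta|_T$ and $\sqrt{\ell(\theta)T}$ is bounded in $L^2(\pr)$, uniformly in $T$. Together with \eqref{young}, this gives
\[
\big\|\sqrt{A(T)}-\sqrt{\ell(\theta)T}\,\big\|_2\le C\big(1+\sqrt{R_T}\big).
\]
From \eqref{split} and \eqref{fine} we obtain
\begin{equation}\label{almost}
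\big|R_T-\varrho(T)-D_T\big|\le C(1+T)^{\eps-1/2}\big(1+\sqrt{R_T}\big).
\end{equation}
In particular,
\begin{equation}\label{logbound}
R_T\le C\big(\log(2+T)+D_T\big).
\end{equation}
We insert \eqref{logbound} into \eqref{almost}, used with $\eps/2$ in place of $\eps$. By \eqref{costreg}, this proves \eqref{mainT}.

\noindent\textbf{II. Verification for the Discounted Cost}

By \eqref{energy} and \eqref{logbound}, the quantities $I_\lambda(u)$, $\bar R_\lambda(u)$ and $\bar D_\lambda(u)$ are finite together; assume that they are finite. Then \eqref{logbound} gives $\bar R_\lambda\le C(\log(1/\lambda)+\bar D_\lambda)$. We average \eqref{mainT} against $\lambda e^{-\lambda T}dT$. Since $\lambda\int_0^\infty e^{-\lambda T}T^{2\eps-1}dT\le C\lambda^{1-2\eps}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{abel}
\big|\bar R_\lambda-\bar\varrho_\lambda-\bar D_\lambda\big|\le C\lambda^{1/2-\eps}\Big(1+\sqrt{\bar D_\lambda}\Big).
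\end{equation}
Consider the norm defined by $\|X\|_\lambda^2\coloneqq\lambda\,\ex\int_0^\infty e^{-\lambda t}X^\top P_\theta X\,dt$. Averaging \eqref{costreg} gives
\[
I_\lambda(u)=\ex\big[x^\top P_\theta x+\lambda^{-1}\tr P_\theta\big]+\bar R_\lambda-\|X\|_\lambda^2 .
\]
Averaging the square of \eqref{young} gives $\|X-X^\theta\|_\lambda^2\le C\lambda\bar R_\lambda$. Also $\|X^\theta\|_\lambda^2=\ex[\tr(P_\theta\Gamma_\theta)]+O(\lambda)$. Hence
\[
\big|I_\lambda(u)-i_\lambda-\bar R_\lambda\big|\le C\Big(\lambda+\sqrt{\lambda\bar R_\lambda}+\lambda\bar R_\lambda\Big)\le C\lambda^{1/2-\eps}\big(1+\bar D_\lambda\big).
\]
With \eqref{abel}, this proves \eqref{mainL}.

\noindent\textbf{III. Verification of Optimality}

For large $T$ and small $\lambda$, the terms involving $D$ on the right-hand sides of \eqref{mainT}, \eqref{mainL} are absorbed by those on the left. This gives the lower bounds in assertion 1, uniformly in $u(\cdot)$. The upper bounds follow from $D_\infty(u^*)=0$ or, for strict-sense controls, by letting $\delta\downarrow0$ in Proposition \ref{prop}.

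Both $D_T(u)$ and $\bar D_\lambda(u)$ increase to $D_\infty(u)$. Subtracting the estimates for $u(\cdot)$ and $u^*(\cdot)$ gives assertion 2. Assertion 3 follows from \eqref{costreg} and \eqref{mainT} as $T\to\infty$.
\end{proof}

\begin{remark}
The estimate \eqref{mainT} also describes the optimal controls for a large finite horizon. Any control within $\eta$ of $\inf J_T$ satisfies $D_T(u)\le2\eta+CT^{\eps-1/2}$. So its deviation from \eqref{law}, \textit{integrated over the whole horizon}, is small.
\end{remark}

\subsection{Examples}

\textit{Probing.} The myopic law, which minimizes the left-hand side of \eqref{square}, is $u=(m/\av w)\varphi X$. The optimal law multiplies it by $\av w\,n/m^2\ge1$. The optimal controller thus acts more strongly when it is less certain, and without bound as $m\to0$. For the integrator $d=1$, $F=0$, $Q=w=1$ we have $\kappa=-\sgn$. For every prior satisfying \ref{A1}, the myopic and optimal laws are then
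\[
u(t)=-X(t)\,\ex[\sgn\theta\mid\mathcal G(t)]\qquad\text{and}\qquad u^*(t)=-\frac{X(t)}{\ex[\sgn\theta\mid\mathcal G(t)]} .
\]

\textit{Entropy.} Let $w(\vt)=\vt^2$ on $K$, in any dimension. Then $m=-\av\vt$, $n=1$ and $r=v$, so
\[
u^*(t)=-\frac{g^\top PX(t)}{\ex[\theta\mid\mathcal G(t)]} .
\]
This is the certainty-equivalence law, which is therefore optimal here. By Duncan's formula \cite{Dun}, $\int_0^a\ex\,v[s]\,ds$ is twice the mutual information between $\theta$ and $\mathcal F^\xi(a)$. For finite $K$, the minimal total regret is thus $2\Ent(\nu)$, with the entropy in natural units. For an unknown control direction with equally likely signs it equals $2\log2$, whatever $F$, $g$, $Q$ and $x$ may be. Entropy and mutual information appear in other adaptive control problems in Hijab \cite{Hij} and Raginsky \cite{Rag}.

\textit{Two gains.} Let $d=1$, $w\equiv1$, $K=\{\vt_0,\vt_1\}$, $p=\nu(\{\vt_1\})$ and $\kappa_i=\kappa(\vt_i)$. With $n(p)=p\kappa_1^2+(1-p)\kappa_0^2$ and $h$ the binary entropy function, the minimal total regret is
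\[
2\left(\frac{\kappa_1^{-1}-\kappa_0^{-1}}{\vt_1-\vt_0}\right)^2n(p)\;h\!\left(\frac{p\,\kappa_1^2}{n(p)}\right).
\]
Indeed, this function $f(p)$ vanishes at $0$ and $1$ and solves $\frac12(\vt_1-\vt_0)^2p^2(1-p)^2f''=-r$, where $r=p(1-p)(\kappa_1-\kappa_0)^2/n(p)$. The operator on the left is the generator of the posterior probability in the information clock.

\textit{Continuous priors.} Suppose that $w$ is $C^1$, that $K$ is a finite union of intervals, and that $\nu$ has a positive continuous density on $K$. Laplace's method gives $a\,r[a]\to w(\theta)(\kappa'/\kappa)^2(\theta)$ almost surely. Lemma \ref{lem}(a) provides uniform integrability, so $\varrho(T)/\log T\to\ex[w(\theta)(\kappa'/\kappa)^2(\theta)]$. When this limit is positive, every control has infinite total regret, but Theorem \ref{main} still singles out \eqref{law}.

\section{Problem with discretionary stopping}\label{sec_stop}

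We now add an unknown gain to the problem of \cite{BGK}. The distance to the target plays the role of the horizon.

\subsection{Description of the model}

Fix $\beta\ge0$ and $c>0$, and consider the real-valued process
\[
Y(t)=y+\int_0^t\big(\theta u(s)-\beta\big)\,ds+W(t).
\]
Admissible controls are defined as in Section \ref{section_dummy_guard}\ref{sec_model}, with $N(t)=Y(t)-y+\beta t$. The controller also chooses a $\mathbb G$--stopping time $\tau$, and minimizes
\[
J(y,u,\tau)\coloneqq\ex\left[k(Y(\tau))+\int_0^\tau\psi(u(t))\,dt+c\tau\right].
\]
This cost is infinite unless $\ex[\tau]<\infty$. We denote its infimum by $V(y)$. Besides \ref{A1}, we assume:
\begin{enumerate}[label=\textbf{(A\arabic*)},start=4]
\item $k(\cdot)$ is nonnegative, convex and of class $C^1$, and $k'(y)\to\infty$ as $y\to\infty$;\label{A4}
\item $\psi(\cdot)$ is even and of class $C^2$, with $\psi(0)=0$ and $\inf\psi''>0$; and either $\psi(u)$ is a multiple of $u^2$, or $\psi(u)/u^2\to\infty$ as $u\to\infty$.\label{A5}
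\end{enumerate}
The case $\beta=0$ is the model of \cite{BGK} with constant coefficients. The case $\beta=1/2$ is their geometric Brownian motion $dX=\theta uX\,dt+X\,dW$, written for $Y=\log X$. In this section, constants do not depend on $y$.

\subsection{Candidate control and stopping time}

For $\vt\ne0$, define
\[
\gamma(\vt)\coloneqq\min_{u:\ \vt u<\beta}\frac{c+\psi(u)}{\beta-\vt u}>0,\qquad\Delta(\vt,u)\coloneqq c+\psi(u)+\gamma(\vt)(\vt u-\beta).
\]
The function $\Delta(\vt,\cdot)$ is nonnegative and vanishes only at $\kappa(\vt)\coloneqq-(\psi')^{-1}(\vt\gamma(\vt))$. We have $\vt\kappa(\vt)<0$ and $b(\vt)\coloneqq\beta-\vt\kappa(\vt)>0$. The derivative of $\min_u[c+\psi(u)+\gamma(\vt u-\beta)]$ in $\gamma$ equals $-b(\vt)$ at $\gamma=\gamma(\vt)$. By the implicit function theorem, $\gamma$ and $\kappa$ are of class $C^1$, hence Lipschitz on $K$. By \ref{A5},
\begin{equation}\label{gap}
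\Delta(\vt,u)\ge C^{-1}(u-\kappa(\vt))^2,\qquad\Delta(\vt,\kappa(\vt_0))\le C(\vt-\vt_0)^2\qquad(\vt,\vt_0\in K,\ u\in\R).
\end{equation}
With $k^*(\gamma)\coloneqq\sup_z(\gamma z-k(z))$, set
\[
V_\vt(y)\coloneqq\gamma(\vt)\,y-k^*(\gamma(\vt)),\qquad k_\vt(z)\coloneqq k(z)-V_\vt(z)\ge0 .
\]
When $k'(y)\ge\gamma(\vt)$, the number $V_\vt(y)$ is the value of the problem with known gain $\vt$. It is attained by using the constant control $\kappa(\vt)$ until $k'(Y)=\gamma(\vt)$. This is the solution of \cite{BGK}, and it also follows from \eqref{wald} below.

The regret rate $\Delta$ does not involve the state. We accordingly redefine
\[
r(a,z)\coloneqq\inf_{u\ne0}\frac{\av{\Delta(\cdot,u)}(a,z)}{u^2}=\inf_{u\neq0}\frac{c-\beta\av\gamma+\av{\vt\gamma}\,u+\psi(u)}{u^2},\qquad\ell(\vt)\coloneqq\frac{\kappa^2(\vt)}{b(\vt)} .
\]
Taking $u=\kappa(\vt_0)$ with $\vt_0\in K$ nearest to $\av\vt$ shows, by \eqref{gap}, that $0\le r\le Cv$. We define $\varrho(\cdot)$ by \eqref{rho} with these $r$ and $\ell$.

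Let $q(a,z)$ be a minimizer in the definition of $r$. For quadratic $\psi$, it is $q=\av{\kappa^2}/\av\kappa$, and we set $1/q=0$ where $\av\kappa=0$. For superquadratic $\psi$, the ratio tends to infinity as $|u|\to0$ or $|u|\to\infty$, uniformly in $(a,z)$. We then take the smallest minimizer, which is Borel, bounded, and bounded away from zero. Our candidates are
\begin{equation}\label{pair}
u^*(t)=q\big(A(t),Z(t)\big),\qquad\tau^*\coloneqq\inf\big\{t\ge0:\ k'(Y(t))\le\ex[\gamma(\theta)\mid\mathcal G(t)]\big\}.
\end{equation}

\subsection{Solution of the problem}

\begin{Th}\label{stop}
Assume \ref{A1}, \ref{A4} and \ref{A5}. There is an admissible control satisfying \eqref{pair} almost everywhere. For every $\eps>0$, as $y\to\infty$,
\[
V(y)=\ex[V_\theta(y)]+\varrho(y)+O(y^{\eps-1/4}),\qquad J(y,u^*,\tau^*)=V(y)+O(y^{\eps-1/4}).
\]
\end{Th}

\begin{proof}
We may assume $\eps<1/4$. Take $y\ge2$ so large that $k'(y)>\max_K\gamma$.

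\noindent\textbf{I. Verification for the Value Function}

Let $(u,\tau)$ satisfy $\ex[\tau+A(\tau)]<\infty$, as every pair with finite cost does. We have
\[
\int_0^\tau\big(c+\psi(u)\big)dt=\int_0^\tau\Delta(\theta,u)\,dt-\gamma(\theta)\big(Y(\tau)-y-W(\tau)\big),
\]
and $\ex[\gamma(\theta)W(\tau)]=0$. Therefore
\begin{equation}\label{wald}
S\coloneqq J(y,u,\tau)-\ex[V_\theta(y)]=\ex\big[k_\theta(Y(\tau))\big]+\ex\int_0^\tau\Delta(\theta,u(t))\,dt .
\end{equation}
By \eqref{bayes} and \eqref{clock},
\begin{equation}\label{ratio}
\ex\int_0^\tau\Delta(\theta,u(t))\,dt\ \ge\ \ex\int_0^{A(\tau)}r[a]\,da,
\end{equation}
with equality for the control in \eqref{pair}.

Suppose $S<\infty$, and put $e\coloneqq u-\kappa(\theta)$. By \eqref{gap}, $\ex|e|_\tau^2\le CS$. By \ref{A4}, $|z|\le C(1+k_\vt(z))$, so $\ex|Y(\tau)|\le C(1+S)$. The dynamics can be written as
\begin{equation}\label{time}
b(\theta)\,\tau=y-Y(\tau)+\theta\int_0^\tau e(t)\,dt+W(\tau).
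\end{equation}
We use $|\int_0^\tau e\,dt|\le\sqrt\tau\,|e|_\tau$ and $\ex[W^2(\tau)]=\ex[\tau]$. Then \eqref{time} gives first $\ex[\tau]\le C(y+S)$, and next $\ex|b(\theta)\tau-y|\le C\sqrt y\,(1+S)$. Since $\big|\sqrt{A(\tau)}-|\kappa(\theta)|\sqrt\tau\,\big|\le|e|_\tau$, we obtain
\begin{equation}\label{conc}
\big\|\sqrt{A(\tau)}-\sqrt{\ell(\theta)y}\,\big\|_2^2\le C\sqrt y\,(1+S).
\end{equation}
Now \eqref{fine}, with $\eps/2$ in place of $\eps$, yields
\begin{equation}\label{stopest}
\left|\,\ex\int_0^{A(\tau)}r[a]\,da-\varrho(y)\right|\le Cy^{\eps/2-1/4}\sqrt{1+S}.
\end{equation}
If $S\le\varrho(y)$, then $S\le C\log y$, and \eqref{wald}, \eqref{ratio}, \eqref{stopest} give $S\ge\varrho(y)-Cy^{\eps-1/4}$. This lower bound thus holds for every pair.

\noindent\textbf{II. Construction of the Control}

We start from $\theta$ and an independent Brownian motion $B(\cdot)$, and define $\xi(\cdot)$ by \eqref{clock}. The process $h(a)\coloneqq1/q[a]$ is bounded. It is nonzero for almost every $a$, by Lemma \ref{lem}(c) in the quadratic case. In that case $h(a)\to1/\kappa(\theta)$ by martingale convergence; in the other, $h$ is bounded away from zero. So $a\mapsto\int_0^ah^2(s)\,ds$ is a continuous increasing bijection of $[0,\infty)$. Let $A(\cdot)$ be its inverse, and set
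\[
u^*(t)\coloneqq\frac{1}{h(A(t))},\qquad W(t)\coloneqq\int_0^{A(t)}h\,dB,\qquad N(t)\coloneqq\int_0^{A(t)}h\,d\xi,
\]
with $u^*\coloneqq0$ where $h$ vanishes. We take $\mathcal G(t)=\mathcal F^\xi(A(t))$ and $\mathcal F(t)=\mathcal F^{\theta,B}(A(t))$. By L\'evy's theorem, $W(\cdot)$ is a Brownian motion. Changing variables, we find
\[
\int_0^t(u^*)^2ds=A(t),\qquad N(t)=\theta\int_0^tu^*ds+W(t),\qquad\int_0^tu^*dN=\xi(A(t)).
\]
Finally, \eqref{bayes} holds by optional sampling. The control is therefore admissible.

\noindent\textbf{III. Verification of Optimality}

Up to time $\tau^*$ we have $k'(Y)\ge\min_K\gamma>0$, so $Y\ge-C$. Let $\tau_j\coloneqq\tau^*\wedge j\wedge\inf\{t:A(t)\ge j\}$, and
\[
S_j\coloneqq\ex\int_0^{\tau_j}\Delta(\theta,u^*)\,dt=\ex\int_0^{A(\tau_j)}r[a]\,da<\infty .
\]
From \eqref{time} and \eqref{gap} we get $\ex[\tau_j+A(\tau_j)]\le C(y+S_j)$. By \eqref{crude}, $S_j\le C(y+S_j)^{1/4}$. Hence $S_j$ is bounded in $j$, and $\ex[\tau^*+A(\tau^*)]<\infty$.

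At $\tau^*$ we have $k'(Y(\tau^*))=\ex[\gamma(\theta)\mid\mathcal G(\tau^*)]$, so $|Y(\tau^*)|\le C$. Thus the excess cost $S$ of $(u^*,\tau^*)$ is finite. By \eqref{wald} and \eqref{stopest}, $S\le C+\varrho(y)+C\sqrt{1+S}$, whence $S\le C\log y$. Using \eqref{stopest} once more, the last term of \eqref{wald} equals $\varrho(y)+O(y^{\eps-1/4})$.

It remains to bound the terminal term. Choose $s$ with $k'(s)=\gamma(\theta)$; then $|s|\le C$, and convexity gives $k_\theta(z)\le(k'(z)-\gamma(\theta))(z-s)$. Therefore
\[
\ex\big[k_\theta(Y(\tau^*))\big]\le C\,\ex\big|\gamma(\theta)-\ex[\gamma(\theta)\mid\mathcal G(\tau^*)]\big|\le C\,\ex\sqrt{v[A(\tau^*)]}.
\]
By \eqref{conc}, the event $\{A(\tau^*)<\ell(\theta)y/4\}$ has probability at most $Cy^{-1/2}\log y$. On its complement, $\sqrt{v[A(\tau^*)]}\le C\sqrt G\,y^{-1/4}$ by Lemma \ref{lem}(a). The terminal term is thus $O(y^{-1/4})$, which completes the proof.
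\end{proof}

\begin{remark}
Let $\beta=0$. Then $\Delta(\vt,u)=c+\psi(u)+\gamma(1)\,u\sgn\vt$, so the control depends only on the posterior probability that $\theta>0$. If the sign is known, it is the constant control of \cite{BGK}. Testing with $u=\kappa(1)\sgn\xi(a)$ gives $\ex\,r[a]\le C\,\pr(\sgn\xi(a)\ne\sgn\theta)$. Hence $\varrho(\infty)<\infty$ for every prior satisfying \ref{A1}. For $\psi(u)=u^2/2$ and $\theta=\pm1$,
\[
u^*(t)=-\frac{\sqrt{2c}}{\ex[\theta\mid\mathcal G(t)]},\qquad\lim_{y\to\infty}\big(V(y)-\ex[V_\theta(y)]\big)=\Ent(\nu).
\]
So the constant optimal drift of \cite{BGK} survives as a constant \textit{predicted} drift.
\end{remark}

\section{Open Questions}\label{sec_open}

The first question concerns priors whose support contains zero, such as Gaussian priors. The identity \eqref{square} remains true, but the information rate $\ell$ may vanish, and it may pay to give up learning. Our verification does not cover this case.

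The second is to remove \ref{A3}, or to let $F$ be unknown as well. The least regret per unit of information then depends on the direction of the state, or on which parameter is being learned. We do not expect the optimal law to be given by a pointwise minimization.

The third is to solve the stopping problem at a finite distance from the target, and for the general coefficients of \cite{BGK}. Where the ratio of drift to dispersion varies, information is cheaper in some places than in others, and the controller must also decide where to learn.

\appendix
\section{Proof of Proposition \ref{prop}}

We use the estimate \eqref{apriori}, whose proof did not rely on this proposition. For $\eta>0$ set
\[
\Lambda(\eta)\coloneqq\ex\int_0^\infty\one_{\{|m[a]|<\eta\}}\,da .
\]
The function $w\kappa$ is Lipschitz and bounded away from zero. For small $\eta$, the inequality $|m|<\eta$ therefore forces $v\ge1/C$. By Lemma \ref{lem}(a), the probability of this event at $a$ is at most $C(1+a)^{-2}$. Thus $\Lambda(\eta)<\infty$, and $\Lambda(\eta)\to0$ as $\eta\downarrow0$ by Lemma \ref{lem}(c). By \eqref{clock}, every admissible control satisfies
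\begin{equation}\label{occ}
\ex\int_0^\infty u^2(t)\,\one_{\{|m(t)|<\eta\}}\,dt\le\Lambda(\eta).
\end{equation}

\textit{Strict-sense controls.} Let $\sigma(0)=1$ if $m(0)\ge0$, and $\sigma(0)=-1$ otherwise. Let $\sigma(\cdot)$ change sign each time $\sigma(t-)m(t)$ reaches $-\delta$, and put
\[
u^\delta(t)\coloneqq\sigma(t)\,\frac{n(t)\,\varphi X(t)}{|m(t)|\vee\delta}.
\]
Between sign changes, \eqref{sde} and \eqref{AZ} form a system for $(X,A,Z)$ with locally Lipschitz coefficients. Since $|u^\delta|\le C|X|/\delta$, there is no explosion. The sign changes cannot accumulate, because $m(\cdot)$ is continuous and must cross $[-\delta,\delta]$ between two of them. Between sign changes, $(A,Z)$ also solves a Lipschitz equation driven by the observed process, so $u^\delta(\cdot)$ is strict-sense.

On $\{|m|\ge\delta\}$ we have $mu^\delta=n\varphi X$. On $\{|m|<\delta\}$ we have $|mu^\delta-n\varphi X|\le2\delta|u^\delta|$. By \eqref{occ}, $D_\infty(u^\delta)\le C\delta^2\Lambda(\delta)$. If $K$ lies on one side of the origin, then $|m|$ is bounded away from zero, and $u^\delta(\cdot)$ satisfies \eqref{law} for small $\delta$.

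\textit{Tightness.} By \eqref{apriori} and \eqref{sde}, both $\ex[A^\delta(T)]$ and $\ex[\sup_{t\le T}|X^\delta(t)|^2]$ are bounded uniformly in $\delta$. For $s\le t\le T$,
\[
A^\delta(t)-A^\delta(s)\le C\eta^{-2}(t-s)\sup_{[0,T]}|X^\delta|^2+\int_0^\infty(u^\delta)^2\one_{\{|m|<\eta\}}\,dt' .
\]
By \eqref{occ}, the family $A^\delta(\cdot)$ is tight in the space of continuous paths. So is $X^\delta(\cdot)$, because $\int_s^t|u^\delta|\le\big((t-s)A^\delta(T)\big)^{1/2}$. So is $Z^\delta(\cdot)$, by \eqref{clock}.

Let $(\theta,W,X,A,Z)$ be a limit in distribution along a sequence $\delta\downarrow0$. Let $\mathbb F$ be the filtration generated by all five components, and $\mathbb G$ the one generated by $(X,A,Z)$, both with the usual augmentation. The independence of the increments of $W(\cdot)$ from the past, and the identity \eqref{bayes}, can be tested against bounded continuous functionals. Both therefore pass to the limit.

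\textit{Identification of the limit.} Let $\chi$ be continuous and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Then
\[
U_\eta\coloneqq\chi(|m|/\eta)\,\frac{n\,\varphi X}{m}
\]
is a continuous function of $(X,A,Z)$. For $\delta<\eta$ it equals $\chi(|m|/\eta)\,u^\delta$ along the $\delta$--system. By \eqref{occ}, along this system and for each $t$, the three quantities
\begin{gather*}
\Big|A(t)-\int_0^tU_\eta^2\,ds\Big|,\qquad\Big|Z(t)-\theta A(t)-\int_0^tU_\eta\,g^\top dW\Big|^2,\\
\Big|X(t)-x-\int_0^t\big(FX+\theta gU_\eta\big)\,ds-W(t)\Big|^2
\end{gather*}
have expectation at most $C(1+t)\Lambda(2\eta)$. If continuous adapted integrands converge in distribution jointly with the driving Brownian motions, then the stochastic integrals converge jointly with them \cite[Theorem 2.2]{KP}. By Fatou's lemma, the same three bounds hold for the limit.

Define $u^*\coloneqq\one_{\{m\ne0\}}\,n\varphi X/m$ for the limit, and let $\eta\downarrow0$. Monotone convergence gives $A(t)=\int_0^t(u^*)^2ds$, which is integrable. Hence $U_\eta\to u^*$ in $L^2([0,t]\times\Omega)$, and \eqref{sde}, \eqref{AZ} follow. So $u^*(\cdot)$ is admissible.

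It satisfies \eqref{law} on $\{m\ne0\}$. For $\delta<\eta$ we have $|\varphi X^\delta|\le C\eta|u^\delta|$ on $\{|m|<\eta\}$, so that
\[
\ex\int_0^\infty(\varphi X^\delta)^2\,\one_{\{|m|<\eta\}}\,dt\le C\eta^2\Lambda(\eta).
\]
The integrand is lower semicontinuous in $(X,A,Z)$, so this bound also passes to the limit. Letting $\eta\downarrow0$ gives $\varphi X=0$ almost everywhere on $\{m=0\}$. Thus \eqref{law} holds there too. \qed

\end{document}
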